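\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\q}{\mathbf{q}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\Pay}{\mathsf{P}}
\newcommand{\U}{\mathsf{U}}

\title{Short Proofs for the Contest Game for Crowdsourcing Reviews}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{contest game} of Mavronicolas and Spirakis, each of $n$ players
picks one of $Q$ \emph{qualities} for a review. She receives a \emph{payment}
and bears a \emph{cost}, determined by her \emph{skill} and by the
\emph{effort} her quality requires. We give short, self-contained proofs of
the following:
\begin{itemize}
\item If payments are one common function of a player's quality and of the
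number of players choosing it, the game has an exact potential and a pure Nash
equilibrium, whatever the skills and costs. This is the main theorem of
Mavronicolas and Spirakis. Our proof is a single identity. It streamlines
Rosenthal's classical argument and uses the same potential.
\item With proportional allocation, equal skills and cost equal to effort, the
game has the Finite Improvement Property for all effort levels. If the second
lowest effort is at least $1$, one inequality also identifies all pure Nash
equilibria.
\item If a payment depends only on the player, her quality and the numbers of
players on the qualities, then $O\bigl(nQ^2\binom{n+Q-1}{Q-1}\bigr)$ operations
and utility evaluations suffice to find a pure Nash equilibrium or to report
that there is none. A standard matching argument gives this with no concavity
assumption.
\end{itemize}
\end{abstract}

\section{Introduction}

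A \emph{contest} rewards players who spend costly effort in competing for a
prize. Birmpas \emph{et al.}~\cite{BKLO22} used contests with finitely many
effort levels to model the crowdsourcing of reviews. Mavronicolas and
Spirakis~\cite{MS23} extended the model to general payments and costs, and
studied its pure Nash equilibria. We revisit their main existence theorem, and
then their two other principal results, looking for the shortest complete
arguments.

\subsection{The Contest Game}

There are $n\ge2$ \emph{players} and $Q\ge2$ \emph{qualities}. Quality
$a\in[Q]$ requires \emph{effort} $\f_a$, where $0\le\f_1<\dots<\f_Q$.
Participation is \emph{voluntary} if $\f_1=0$ and \emph{mandatory} otherwise.
Player $i$ has \emph{skill} $s_i>0$, and players are \emph{anonymous} if all
skills equal $1$. A \emph{quality vector} $\q\in[Q]^n$ lists the players'
choices, and $\q_{-i}$ is $\q$ with player $i$ deleted. The \emph{load}
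$\N_\q(a)$ counts the players choosing $a$. The \emph{utility} of player $i$ is
\[
  \U_i(\q)=\Pay_i(\q)-\Lambda(s_i,\f_{q_i}).
\]
Here the \emph{payments} $\Pay_i(\q)$ sum to at most $1$, and the \emph{cost}
$\Lambda$ increases with skill and effort.

Payments are \emph{oblivious} if each function $\Pay_i$ depends only on $q_i$
and $\N_\q(q_i)$. They are \emph{player-invariant and oblivious} if this
dependence is the same for all players, that is,
\begin{equation}\label{eq:form}
  \Pay_i(\q)=p_{q_i}\bigl(\N_\q(q_i)\bigr)
  \qquad\text{for some functions } p_1,\dots,p_Q:[n]\to\mathbb{R}.
\end{equation}
This is the hypothesis used in the proof of \cite[Theorem~1]{MS23}. The
definition printed in \cite{MS23} asks only that players who share a quality be
paid equally. We call that \emph{weak player-invariance}, and examine the
difference in Proposition~\ref{prop:weak}.

An \emph{improvement step} is a change of quality by one player that strictly
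increases her utility. A \emph{pure Nash equilibrium} is a quality vector
admitting no such step. The \emph{Finite Improvement Property (FIP)} holds if
improvement steps form no cycle. A function $\Phi$ on quality vectors is an
\emph{exact potential}~\cite{MS96} if every unilateral move changes $\Phi$ and
the mover's utility by the same amount.

\subsection{Results}

\begin{itemize}
\item We prove the main theorem of \cite{MS23}: payments of the
form~\eqref{eq:form} yield an exact potential and a pure Nash equilibrium, for
all $n$, $Q$, skills and costs (Theorem~\ref{thm:main}). Weak player-invariance
is not enough. For $n\ge3$, every game with weakly player-invariant and
oblivious payments that has an exact potential already
satisfies~\eqref{eq:form} (Proposition~\ref{prop:weak}).

\item For proportional allocation, anonymous players and $\Lambda(1,\f)=\f$, we
prove the FIP for all efforts, and we list the equilibria when $\f_2\ge1$
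(Theorem~\ref{thm:pa}). The theorems in \cite[Section~3.1]{MS23} are stated
without these conditions on cost and efforts, although their proofs use this
cost and a normalization of the efforts. Neither condition can be dropped
(Proposition~\ref{prop:need}).

\item For \emph{three-discrete-concave} payments, as defined in
\cite[Section~4]{MS23}, assigning everybody to quality $1$ is an equilibrium
(Proposition~\ref{prop:concave}). This uses a triple with a repeated quality,
which the definition permits. Without any concavity, for payments determined by
the player, her quality and the loads, we attain the
$O\bigl(nQ^2\binom{n+Q-1}{Q-1}\bigr)$ bound that \cite{MS23} gives for
player-specific payments (Theorem~\ref{thm:alg}).
\end{itemize}

\subsection{Related Work and Comparison}

Under~\eqref{eq:form}, the contest game is a singleton congestion game with
additive player-specific constants. The potential we use is
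Rosenthal's~\cite{R73} with those constants included. For games of this kind
see Konishi, Le~Breton and Weber~\cite{KLW97} and Mavronicolas \emph{et
al.}~\cite{MMMT07}, and for a more general construction see
Kukushkin~\cite{K16}. Reading payoffs as marginal contributions to a potential
goes back to Hart and Mas-Colell~\cite{HM89}. It is also standard to recognize
an exact potential by the fact that $\U_i-\Phi$ ignores the strategy of
$i$~\cite{FMBT97,U00}.

The proof in \cite{MS23} follows a move between two qualities, and derives and
solves a recurrence for an auxiliary function. The textbook form of Rosenthal's
argument needs no recurrence, but still follows the changes in two loads. Our
proof deletes one player from one quality vector and reads off two terms. It is
much shorter than the proof in \cite{MS23}. Over the classical argument,
however, it gains only in bookkeeping, and \emph{we do not claim an essentially
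simpler idea for Theorem~\ref{thm:main}}.

The larger savings are in the other two results. For proportional allocation,
Lemma~\ref{lem:raise} replaces the case analysis and the quadratic inequalities
of \cite[Section~3.1]{MS23}. To cover small efforts, we combine it with the
product potential that Monderer and Shapley~\cite[Section~1]{MS96} give for
Cournot competition with positive outputs. Best responses in the continuous
version of this contest are studied in \cite{E17,GG23}, and mixed equilibria of
discrete versions in \cite{BGS26}.

Theorem~\ref{thm:alg} dispenses with the Contigufication Lemmas of \cite{MS23}.
Brandt, Fischer and Holzer~\cite{BFH09} showed that pure equilibria of such
games are tractable for constant $Q$. Matching players to an enumerated load
vector is a known method~\cite{BFH09,DP07}; we only implement it within the
required time bound.

\section{(In)Existence under Oblivious Payments}

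We begin with the main theorem.

\begin{theorem}[{\cite[Theorem~1]{MS23}}]\label{thm:main}
Let payments be player-invariant and oblivious, as in~\eqref{eq:form}. Then,
for any skills and costs, there are an exact potential and a pure Nash
equilibrium.
\end{theorem}

\begin{proof}
For an assignment $\y$ of qualities to any set $D$ of players, put
\[
  \Phi(\y)=\sum_{a\in[Q]}\ \sum_{j=1}^{\N_\y(a)}p_a(j)
           \;-\;\sum_{k\in D}\Lambda(s_k,\f_{y_k}).
\]
Deleting player $i$ from a quality vector $\q$ deletes exactly two terms,
$p_{q_i}(\N_\q(q_i))$ and $-\Lambda(s_i,\f_{q_i})$. Hence
\[
  \U_i(\q)=\Phi(\q)-\Phi(\q_{-i}).
\]
The last term does not depend on $q_i$. So $\Phi$ is an exact potential, and a
maximizer of $\Phi$ on the finite set $[Q]^n$ is a pure Nash equilibrium.
\end{proof}

Weak player-invariance says nothing about a player who is alone on her quality.
The next result explains why the theorem must be read with~\eqref{eq:form}.

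\begin{proposition}\label{prop:weak}
Consider contest games with weakly player-invariant and oblivious payments.
\begin{enumerate}
\item[(i)] Some such game with $n=Q=2$ has no pure Nash equilibrium.
\item[(ii)] For $n\ge3$, such a game has an exact potential only if it
satisfies~\eqref{eq:form}.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let the two qualities cost $0$ and $1/8$ to both players. Pay each player
$1/4$ if they choose the same quality. Otherwise pay $1/2$ to player $1$ and
$0$ to player $2$. If they are together, player $1$ gains at least $1/8$ by
moving. If they are apart, player $2$ does.

(ii) Write $p_{i,a}(m)$ for the payment to $i$ on quality $a$ with load $m$.
For $2\le m\le n$, any two players can be among exactly $m$ players on $a$, so
$p_{i,a}(m)=p_a(m)$ is independent of $i$. Now fix players $i\ne k$ and
qualities $a\ne b$, and start with everybody on $b$. Move $i$ to $a$, then $k$
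to $a$, then $i$ back, then $k$ back. Given an exact potential, the movers'
utility changes sum to zero. The costs cancel and $n-1\ge2$, so
\begin{align*}
0={}&[p_{i,a}(1)-p_b(n)]+[p_a(2)-p_b(n-1)]\\
    &+[p_b(n-1)-p_a(2)]+[p_b(n)-p_{k,a}(1)]
  \;=\;p_{i,a}(1)-p_{k,a}(1).
\end{align*}
Thus the payments at load $1$ are also independent of the player.
\end{proof}

\section{Proportional Allocation}

Write $x_k=\f_{q_k}$ for the effort of player $k$, and $S=\sum_k x_k$ for the
\emph{total}. \emph{Proportional allocation} pays $x_i/S$ to player $i$, and
pays $0$ if $S=0$. We call a unilateral move a \emph{raise} or a \emph{drop}
according as it increases or decreases the mover's effort.

\begin{lemma}\label{lem:raise}
Assume proportional allocation, anonymous players and $\Lambda(1,\f)=\f$. A
raise from effort $x$ to effort $x'$ that ends at total $S'$ changes the
mover's utility by at most $(x'-x)(1/S'-1)$.
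\end{lemma}

\begin{proof}
Her new payment is $x'/S'$. Her old payment was at least $x/S'$, since either
$x=0$ or the old total lay in $(0,S')$. Her cost grows by $x'-x$.
\end{proof}

\begin{theorem}\label{thm:pa}
Assume proportional allocation, anonymous players and $\Lambda(1,\f)=\f$, with
voluntary or mandatory participation.
\begin{enumerate}
\item[(i)] Let $\f_2\ge1$. Then no raise is an improvement step, and
$\langle1,\dots,1\rangle$ is a pure Nash equilibrium. It is the only one unless
$(\f_1,\f_2)=(0,1)$, in which case the others are exactly the permutations of
$\langle2,1,\dots,1\rangle$.
\item[(ii)] For all efforts, the game has the FIP.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Every raise ends at a total of at least $\f_2\ge1$, so by
Lemma~\ref{lem:raise} it is not an improvement step. In particular,
$\langle1,\dots,1\rangle$ is an equilibrium. Any other vector admits a drop and
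has total $S\ge\f_2+(n-1)\f_1\ge1$. If $S>1$, the drop is an improvement step,
by Lemma~\ref{lem:raise} applied to its reverse. The case $S=1$ occurs exactly
when $(\f_1,\f_2)=(0,1)$ and the vector is a permutation of
$\langle2,1,\dots,1\rangle$. There the only drop leaves the mover's utility at
$0$, so the vector is an equilibrium.

(ii) For $\f_2\ge1$ this is immediate from (i). In general, suppose that
improvement steps form a cycle. A vector of largest total on the cycle is
entered by a raise, so Lemma~\ref{lem:raise} gives $S<1$ throughout the cycle.
Every player with positive effort therefore has positive utility
$x_i(1/S-1)$, and never moves to effort $0$. Nobody moves away from effort $0$
either, since she would have to return to it. So the set $A$ of players with
positive effort is fixed and contains every mover. For $i\in A$,
\[
  \Bigl(\frac1S-1\Bigr)\prod_{k\in A}x_k
  \;=\;\U_i(\q)\prod_{k\in A\setminus\{i\}}x_k .
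\]
Hence the left side strictly increases at every step of the cycle, a
contradiction.
\end{proof}

Part (i) gives the counts of \cite[Section~3.1]{MS23}: one equilibrium under
mandatory participation with $\f_2\ge1$, and two, up to renaming players, under
voluntary participation with $\f_2=1$. It also shows that the second count
falls to one when $\f_2>1$. We now check that the assumptions are needed.

\begin{proposition}\label{prop:need}
Consider two anonymous players under proportional allocation and mandatory
participation.
\begin{enumerate}
\item[(i)] If $\Lambda(1,\f)=\f$ but $\f_2<1$, there may be several pure Nash
equilibria.
\item[(ii)] If $\f_2\ge1$ but the increasing cost is arbitrary, there may be
none.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take efforts $1/6$ and $1/3$. Both yield utility $1/3$ against effort
$1/6$, and both yield $1/6$ against effort $1/3$. So all four vectors are
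equilibria.

(ii) Take efforts $1,2,4$ with costs $4/25$, $8/25$, $12/25$. Multiplied by
$150$, the utilities of these three efforts are $(51,52,48)$ against effort
$1$, $(26,27,28)$ against effort $2$, and $(6,2,3)$ against effort $4$. The
unique best responses to $1,2,4$ are thus $2,4,1$, and no pair of efforts are
best responses to each other.
\end{proof}

\section{Three-Discrete-Concave Payments and Matching}

Call payments \emph{load-based} if the payment to player $i$ is a function
$\Pay_i(a,\N)$ of her quality $a$ and of the load vector
$\N=\langle\N(1),\dots,\N(Q)\rangle$. Both the player-specific and the
player-invariant payments in \cite[Section~4]{MS23} are written and used in
this form. Let $e_a$ be the $a$-th unit vector. In this notation, both
definitions of \emph{three-discrete-concavity} given there require
\begin{equation}\label{eq:concave}
  \Pay_i(c,\N-e_b+e_c)+\Pay_i(c,\N-e_a+e_c)\le2\,\Pay_i(a,\N)
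\end{equation}
for all players $i$, load vectors $\N$ and qualities $a,b,c$ for which the
terms are defined.

\begin{proposition}\label{prop:concave}
If load-based payments satisfy~\eqref{eq:concave}, including the case $a=b$,
then $\langle1,\dots,1\rangle$ is a pure Nash equilibrium.
\end{proposition}

\begin{proof}
Take $a=b=1$ and $\N=ne_1$. Then~\eqref{eq:concave} says that moving from
quality $1$ to $c$ does not increase a player's payment. The move does not
decrease her cost either.
\end{proof}

So, under the definitions as printed, neither algorithm of
\cite[Section~4]{MS23} has anything to search for. The three qualities may have
been meant to be distinct. The next theorem applies under either reading, since
it does not use~\eqref{eq:concave}. As in \cite{MS23}, evaluating a utility and
performing an arithmetic operation take unit time.

\begin{theorem}\label{thm:alg}
For load-based payments and any skills and costs, one can find a pure Nash
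equilibrium, or report that none exists, in time
$O\bigl(nQ^2\binom{n+Q-1}{Q-1}\bigr)$. For constant $Q$, this is $O(n^Q)$.
\end{theorem}

\begin{proof}
We spend $O(nQ^2)$ time on each of the $\binom{n+Q-1}{Q-1}$ load vectors $\N$.
Call quality $a$ \emph{admissible} for player $i$ if $\N(a)\ge1$ and
\[
  \Pay_i(a,\N)-\Lambda(s_i,\f_a)\ \ge\
  \Pay_i(c,\N-e_a+e_c)-\Lambda(s_i,\f_c)\qquad\text{for all }c\in[Q].
\]
All admissible pairs are found in time $O(nQ^2)$. As $\sum_a\N(a)=n$, the
equilibria with loads $\N$ are exactly the placements of all players on
admissible qualities with at most $\N(a)$ players on each $a$.

We place the players one at a time, by augmenting paths. For each pair $a\ne c$
of qualities, keep a doubly linked list of the players now on $a$ for whom $c$
is admissible. Regard $(a,c)$ as an arc if its list is nonempty. To place
player $i$, compute in time $O(Q^2)$ the set $R$ of qualities reachable from
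her admissible ones.
\begin{itemize}
\item Suppose some $c\in R$ holds fewer than $\N(c)$ players. Take a simple
path to $c$ from a quality admissible for $i$. Select one player from the list
of each arc, move these players along their arcs, and put $i$ at the start of
the path. Only $c$ gains a player. At most $Q$ players are placed or moved, and
each causes $O(Q)$ list updates.
\item Otherwise, $i$ and the players now on $R$ are $1+\sum_{a\in R}\N(a)$
players whose admissible qualities all lie in $R$. So no equilibrium has loads
$\N$.
\end{itemize}
Each of the at most $n$ insertions thus takes time $O(Q^2)$.
\end{proof}

\section{Open Problems}

\begin{enumerate}
\item Theorem~\ref{thm:main} gives no polynomial algorithm when $Q$ is part of
the input. The complexity of finding an equilibrium under~\eqref{eq:form},
which is asked in \cite{MS23}, is not settled here.
\item For three-discrete-concave player-invariant payments, \cite{MS23} states
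a sharper time bound, with $\max\{n,Q^2\}$ in place of $nQ^2$.
Proposition~\ref{prop:concave} meets it under the printed definition.
If~\eqref{eq:concave} is imposed only on distinct qualities,
Theorem~\ref{thm:alg} meets it for constant $Q$ only. Is there an equally short
argument for growing $Q$?
\end{enumerate}

\end{document}
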